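# Advertisement Scheduling from Exact Audience Tiers: A Totally Positive Filter Forgets at Least at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling advertisements on a live channel is a partially observed Markov decision process (POMDP). Total positivity (TP2) gives its optimal policy a threshold form, but the thresholds lie in a belief simplex whose dimension grows with the number of hidden states. This paper considers a TP2 chain observed without noise through a monotone quantizer. We prove a sharp inequality that bounds the filter's memory of its prior in terms of the probability of the observed record. For a stationary, primitive, uncontrolled chain, the filter therefore forgets at least at the entropy rate of the observations, and the belief lies almost surely in a set of Hausdorff dimension at most one.

Over a finite horizon, when advertisements do not affect the chain, we obtain two algorithms that need no mixing or rank condition: (i) a deterministic fully polynomial additive approximation scheme under any finite-state placement rule, and (ii) a polynomial-time algorithm that learns a near-optimal policy from independent logs of observations and revenue,  with cost independent of the number of hidden states. We also show that the approximation problem becomes PSPACE-hard if the observations are Poisson counts, or if TP2 is weakened to stochastic monotonicity.

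**Index Terms:** advertisement scheduling, POMDP, multiple stopping, total positivity, filter stability, structural result

## I. Introduction

The owner of a live channel wants to show advertisements (ads) when the audience is most engaged. Krishnamurthy, Aprem and Bhatt [1] model engagement as a hidden TP2 Markov chain and treat the placement of $L$ ads as a multiple stopping problem. Extending Nakai [2], they obtain nested stopping sets bounded by switching curves. Their motivation is computational: structure should make good policies easy to find. Their procedure fits a model by the EM algorithm and then searches locally over hyperplanes, and neither step has a global guarantee. They leave ad lengths and placement constraints for future work.

This paper asks whether total positivity by itself can make such problems tractable. It can when the observations are exact but coarse.

*Problem Formulation:* The owner sees only the *tier* that contains the hidden state, for example a rounded audience figure. Tiers are intervals of states, and a tier may contain arbitrarily many states. Ads must obey a finite-state rule, which can encode budgets, lengths and minimum spacings. This observation model differs from the Poisson counts of [1], and Theorem 4 shows that the difference matters. There are three contributions.

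1. We prove that a TP2 chain observed through exact tiers has only polynomially many relevant beliefs (Theorem 1).
2. We use this to compute and to learn near-optimal policies in polynomial time when ads do not affect the chain (Theorems 2 and 3). The computational result also covers two cases in which they do.
3. We show that the computational result fails, unless P = PSPACE, under Poisson observations or under mere stochastic monotonicity (Theorem 4).

*Structural Results:* The usual role of TP2 is to preserve the monotone likelihood ratio (MLR) order of beliefs [3], [4]. We use it quantitatively. Two MLR-ordered measures determine a convex plane curve, their ROC curve, which lies in a triangle. A TP2 transition keeps the curve inside that triangle. Observing a tier cuts the curve into arcs, and the cube roots of the areas of their triangles sum to at most the cube root of the original area.

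This last step is the classical inequality behind affine arc length [5], familiar from the study of convex lattice polygons [6]. Applied to the filter, it shows that an unpredictable record must erase the prior. The scheduler may therefore discard all observations that precede a sufficiently improbable recent record. The probable records are few enough to list.

*Context:* General POMDPs are hard to approximate [7]. Goldberg and Chen [8] solve single stopping problems in time polynomial in the horizon but exponential in the inverse accuracy. Finite-window policies are near-optimal under filter stability assumptions [9]. Golowich, Moitra and Rohatgi [10] obtain quasi-polynomial planning from an observability condition, which fails here as soon as two states share a tier. Small covers of the reachable beliefs are known to help planning [11]. Our result derives such a cover from order assumptions alone.

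The stationary law of the filter was introduced by Blackwell [12], and its dimension has been bounded through entropy and Lyapunov exponents [13]. For general chains, a filter with exact observations need not forget at all [14].

Learning general hidden Markov models is as hard as learning parity with noise [15]. Known guarantees use rank conditions [16] or conditional queries [17], or take time exponential in the number of states or in the inverse accuracy [18]. Variable-length contexts come from [19], and [20] learns them when a small context tree is assumed to exist. Here its existence is proved.

Section II gives the model. Section III states the structural results, Section IV the algorithms, and Section V their limits. Proofs are in the Appendix.

## II. Scheduling from Audience Tiers: Model and Problem Formulation

### A. Live Channel Model

A session has $n$ slots. The model has three components.

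1) **Engagement.** The hidden state $X_t$ lies in $\{1,\dots,S\}$, with larger values denoting higher engagement, and $X_0\sim\pi_0$. The transition matrices may depend on $t$.

2) **Reports.** In slot $t\ge1$ the owner observes $Y_t=h_t(X_t)\in\{1,\dots,K\}$.

3) **Placement rule and revenue.** The rule has a known state $z_t$ in a finite set $\mathcal Z$, with $z_1$ given. After seeing $Y_t$, the owner picks $a_t$ from a nonempty set $\mathcal A_t(z_t,Y_t)\subseteq\mathcal A$. The owner earns $r_t(X_t,z_t,a_t)\in[0,1]$, which is not observed during the session. The rule then moves to $z_{t+1}=f_t(z_t,Y_t,a_t)$.

For multiple stopping with discount factor $\rho$, the rule state counts the remaining ads, and an ad earns $\rho^t v(X_t)$ for an audience value $v$.

Each action has an *effect* in a finite set $\mathcal E$, which selects the next transition matrix. One effect is the default, and it governs the first transition. The model is *passive* if $|\mathcal E|=1$. In that case, as in [1], ads do not influence engagement.

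### B. Ad Scheduling: Problem Formulation

A policy $\mu$ maps past reports to permitted actions. Its revenue is
$$J(\mu)=\mathbb E_\mu\sum_{t=1}^n r_t(X_t,z_t,a_t).$$
The optimum $J^*$ is attained by a deterministic policy, so we consider only those.

The belief $\pi_t$ is the law of $X_t$ given $Y_1,\dots,Y_t$. We write $\|\pi-\pi'\|=\max_A|\pi(A)-\pi'(A)|$ for total variation distance.

A *record* is a value $w$ of $(Y_{s+1},\dots,Y_t)$, together with its time interval. If $X_s$ has law $\nu$, then $p_\nu(w)$ denotes the probability of the record and $\pi^w_\nu$ the resulting posterior of $X_t$. In the passive model, $p(w)$ and $\pi^w$ denote these quantities under the true law of $X_s$. Terms of zero probability are omitted from sums.

## III. Memory of the Filter: Structural Results

### A. Assumptions

- (A1) Every transition matrix is TP2, that is, all its $2\times2$ minors are nonnegative.
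- (A2) Every $h_t$ is nondecreasing.

Rewards need not be monotone. The MLR order $\le_r$ is recalled in Appendix A.

### B. Main Result

**Theorem 1.** *Assume (A1) and (A2).*

**A.** *Fix $s<t$, and let the effects between these times be any fixed functions of the reports received after time $s$. For priors $\nu_0\le_r\nu_1$ of $X_s$,*
$$\sum_w\Big(p_{\nu_0}(w)\,p_{\nu_1}(w)\,\|\pi^w_{\nu_0}-\pi^w_{\nu_1}\|\Big)^{1/3}\le 1. \tag{1}$$

**B.** *Let the model be passive and $0<\varepsilon\le1$. There is a statistic $C_t$ with at most $n^7K^4/\varepsilon^3$ values in each slot, such that $C_{t+1}$ is a function of $(C_t,Y_{t+1})$ and*
$$\mathbb E\,\|\pi_t-\mathbb P(X_t\in\cdot\mid C_t)\|\le\varepsilon,\qquad t\le n.$$

**C.** *Let the model be passive, time-homogeneous and stationary on $\mathbb Z$, with a primitive transition matrix. Let $H$ be the entropy rate of the reports, $W_m=(Y_{-m+1},\dots,Y_0)$, and $\pi_\infty=\mathbb P(X_0\in\cdot\mid Y_t,\ t\le0)$. Then, almost surely,*
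$$\limsup_{m\to\infty}\frac1m\log\|\pi_\infty-\pi^{W_m}\|\le-H .$$
*The law of $\pi_\infty$ is carried by a set of Hausdorff dimension at most one.*

Parts A and B involve neither $S$ nor any mixing constant. Part C says that the stationary belief occupies an at most one-dimensional part of the $(S-1)$-dimensional simplex.

The algorithms use two consequences of (1). The first says that improbable records, taken together, retain little of the prior.

**Proposition 1.** *In the setting of Theorem 1A, let $\lambda$ and $\nu=\psi\lambda$ be priors, not necessarily MLR-comparable. For every $\tau>0$,*
$$\sum_{w:\,p_\lambda(w)\le\tau}p_\nu(w)\,\|\pi^w_\nu-\pi^w_\lambda\|\le\frac{\tau^{1/3}}4\sum_x|\psi(x+1)-\psi(x)| .$$

A *dictionary* $\mathcal D$ is a set of records that contains the empty records and is closed under taking prefixes. The *context* $C_t$ is the shortest suffix of $(Y_1,\dots,Y_t)$ outside $\mathcal D$. If there is none, $C_t$ is the whole history.

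A record outside $\mathcal D$ stays outside when a report is appended. Hence $C_{t+1}$ is a suffix of $(C_t,Y_{t+1})$ and can be computed from it.

**Proposition 2.** *Assume (A1), (A2) and a passive model. Let $\mathcal D$ be closed under taking contiguous subrecords and contain every record with $p(w)>\tau$. Then*
$$\mathbb E\,\|\pi_t-\mathbb P(X_t\in\cdot\mid C_t)\|\le n^2K\tau^{1/3},\qquad t\le n.$$

To summarize, the memory of the filter is measured in information rather than in time. Once the recent reports carry $O(\log(nK/\varepsilon))$ bits of surprise, earlier reports change the belief by at most $\varepsilon$ on average.

## IV. Algorithms for Computing and Learning the Ad Scheduling Policy

### A. Dynamic Programming on Contexts

Suppose we are given approximate report probabilities $q_t(y\mid c,a)$ and approximate rewards $\hat r_t(c,z,a)\in[0,1]$.

**Algorithm 1.** Set $U_{n+1}=0$. For $t=n,\dots,1$, compute
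$$U_t(c,z)=\max_{a}\Big\{\hat r_t(c,z,a)+\sum_yq_t(y\mid c,a)\,U_{t+1}(c',z')\Big\}.$$
Here $a$ ranges over the permitted actions, $c'$ is the updated context, and $z'$ is the updated rule state. During the session, track $(C_t,z_t)$ and play a maximizing action.

**Theorem 2.** *Assume (A1) and (A2). Let the model and rule be given explicitly with rational data, and let $0<\varepsilon\le1$. A deterministic algorithm computes a finite-state policy $\mu$ with $J(\mu)\ge J^*-\varepsilon$, and an estimate of $J^*$ within $\varepsilon$. Its running time is polynomial in the input size, $n$ and $1/\varepsilon$ in each of the following cases:*

1. *The model is passive.*
2. *The rule permits at most $k$ non-default effects per session, for a fixed $k$.*
3. *$|\mathcal E|$ is fixed, and every row of every transition matrix gives each tier probability at most $1-\alpha$, for a fixed $\alpha\in(0,1)$.*

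In case 3, ads may influence engagement in every slot. The problem is tractable because the reports are unpredictable.

Theorem 2 also applies to Poisson counts when they nearly reveal the tier. Suppose that the Poisson mean depends only on the tier, that the rule ignores reports, and that one count identifies the tier with error probability at most $\delta$. Counts can be simulated from tiers, so they cannot raise the optimum. Running $\mu$ on the decoded tiers is then $(\varepsilon+n^2\delta)$-optimal.

### B. Learning the Policy from Logs

Now let the model be passive and unknown. Let $r_t(x,z,a)=\kappa_t(z,a)v_t(x)$, where the price $\kappa_t\in[0,1]$ is known and the audience value $v_t\in[0,1]$ is unknown. A logged session contains the reports and revenue signals $R_t\in[0,1]$ with $\mathbb E[R_t\mid X_0,\dots,X_n]=v_t(X_t)$.

**Algorithm 2.** Put $\tau=(\varepsilon/(12n^4K))^3$ and $N=\lceil648n^5K^2/(\tau\varepsilon^2)\rceil$.

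1. From $N$ sessions, let $\mathcal D$ consist of the records with empirical frequency at least $\tau/2$.
2. From $N$ further sessions, compute the empirical law $q_t(\cdot\mid c)$ of $Y_{t+1}$ and the empirical mean $\hat v_t(c)$ of $R_t$, given $C_t=c$. Use arbitrary admissible values for unseen contexts.
3. Run Algorithm 1 with $\hat r_t=\kappa_t\hat v_t$.

**Theorem 3.** *Assume (A1), (A2), a passive model and independent logged sessions as above, and let $0<\varepsilon\le1$. Algorithm 2 runs in time polynomial in $n,K,|\mathcal Z|,|\mathcal A|$ and $1/\varepsilon$, independently of $S$. In expectation over the logs, its policy loses at most $\varepsilon$, and its fitted law of $(Y_1,\dots,Y_n)$ is within $\varepsilon$ of the true law in total variation.*

## V. Sharpness and Limits

### A. Sharpness of the Inequality

The exponent in (1) cannot be lowered. Take a static chain with $2K$ states and tiers $\{2k-1,2k\}$. Let $\nu_0$ be uniform and $\nu_1(x)\propto x$. Each of the $K$ products in (1) equals $1/(2K^2(2K+1))$. With any exponent below $1/3$, their sum is unbounded in $K$.

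Equality can hold at every horizon. Let each tier have two states. They move to four new consecutive states, forming two new tiers, according to
$$\begin{bmatrix}1/2&1/4&1/4&0\\0&1/4&1/4&1/2\end{bmatrix}.$$
Different tiers use disjoint blocks of new states, in increasing order, so the transitions are TP2. Start from the two point masses of one tier. After $t$ steps there are $2^t$ records, each with product $8^{-t}$.

### B. Hardness under Weaker Assumptions

A transition matrix is *stochastically monotone* if its rows increase in first-order stochastic dominance. Every TP2 transition matrix has this property.

**Theorem 4.** *Consider passive time-homogeneous models with $n$ given in unary. There are two actions, the finite-state rule ignores the reports, and an ad earns $v(X_t)$ with $v$ increasing.*

**A.** *Keep (A1), but let the reports be Poisson counts with means nondecreasing in the state. Approximating $J^*$ within an inverse-polynomial additive error is PSPACE-hard, even if $v-Pv$ is also increasing, where $P$ is the transition matrix.*

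**B.** *Keep (A2), but weaken (A1) to stochastic monotonicity. Approximating $J^*$ within an inverse-polynomial additive error is again PSPACE-hard.*

**C.** *In the class of part B, suppose the law of the reports can be learned to total variation $\varepsilon$ in time $\mathrm{poly}(S,K,n,1/\varepsilon)$, by a model with efficiently computable conditional probabilities. Then parity with noise rate $1/4$ can be learned in polynomial time.*

The models in part A satisfy the monotonicity and TP2 conditions of [1], with $\rho=1$. Those conditions therefore do not make general placement constraints tractable. Parts A and B make no claim about the plain budget of $L$ ads.

## VI. Conclusion

For a TP2 chain observed through exact tiers, the filter loses its memory as the reports accumulate information. When ads do not affect the chain, this gives polynomial-size schedulers that can be computed or learned in polynomial time.

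The polynomial degrees are large and have not been optimized. Whether TP2 chains with general noisy monotone observations, including Poisson counts, can be learned in polynomial time is not settled here.

## Appendix A: Preliminaries and Definitions

### A. MLR Ordering

We write $\nu_0\le_r\nu_1$ if $\nu_0(x)\nu_1(x')\ge\nu_0(x')\nu_1(x)$ for all $x<x'$. This order implies first-order stochastic dominance [4].

The proofs allow rectangular transition matrices. In particular, states of probability zero may be deleted.

### B. Ordered Sequences and Frames

A sequence $(\phi_x)$ in $\mathbb R_+^2$ is *ordered* if $\det(\phi_x,\phi_{x'})\ge0$ for $x<x'$. Let $\sigma=\sum_x\phi_x$.

A *frame* of the sequence is a pair $\alpha,\beta\in\mathbb R^2_+$ such that $\alpha+\beta=\sigma$, $\det(\alpha,\beta)\ge0$, and each $\phi_x$ is a nonnegative combination of $\alpha$ and $\beta$. Its *area* is $\det(\alpha,\beta)$.

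**Lemma 1.** *Let an ordered sequence have a frame of area $\Delta$.*

1. *For every index set $A$, $\big|\det(\sigma,\sum_{x\in A}\phi_x)\big|\le\Delta$.*
2. *If $P$ is stochastic and TP2, the sequence $\phi'_y=\sum_xP(x,y)\phi_x$ is ordered and has the same frame.*
3. *If the sequence is cut into consecutive blocks, the blocks have frames whose areas satisfy $\sum_k\Delta_k^{1/3}\le\Delta^{1/3}$.*

*Proof.* 1) If $\Delta=0$, all the vectors are parallel. Otherwise $\sum_{A}\phi_x=a\alpha+b\beta$ with $a,b\in[0,1]$, and the determinant equals $(b-a)\Delta$.

2) By the Cauchy–Binet formula, $\det(\phi'_y,\phi'_{y'})$ is a sum of products of nonnegative minors for $y<y'$. The total $\sigma$ is unchanged, and nonnegative combinations stay in the cone of $\alpha$ and $\beta$.

3) This is the classical triangle inequality of [5], and we include a proof. By induction it suffices to treat two blocks. The claim is immediate if $\Delta=0$ or if one block vanishes.

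Otherwise, apply the linear map taking $\alpha,\beta$ to the unit vectors $e_1,e_2$. It divides all determinants by $\Delta$, and it makes $\sigma=(1,1)$.

Let $d$ be the last nonzero vector of the first block. By the ordering, each vector of the first block is a nonnegative combination of $e_1$ and $d$. Each vector of the second block is a nonnegative combination of $d$ and $e_2$. Represent $d$ by itself, and sum these representations over each block. This gives frames
$$(a e_1,\ k_1d)\quad\text{and}\quad(k_2d,\ b e_2),$$
with $a,b,k_2\ge0$ and $k_1>0$.

Since the total is $(1,1)$, we have $(k_1+k_2)d=(1-a,1-b)$, so $a,b\le1$. Put $u=k_1/(k_1+k_2)$. The two areas are $au(1-b)$ and $(1-a)(1-u)b$. By the arithmetic–geometric mean inequality, their cube roots sum to at most
$$\frac{a+u+(1-b)}3+\frac{(1-a)+(1-u)+b}3=1.\qquad\blacksquare$$

### C. Approximate Dynamic Programming

The next lemma is a standard approximate information state bound; compare [21]. For a policy $\mu$, let $D(\mu)$ be the expectation under $\mu$ of
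$$\sum_{t=1}^n\big|\mathbb E[r_t\mid Y_{1:t}]-\hat r_t(C_t,z_t,a_t)\big|+n\sum_{t=1}^{n-1}\big\|\mathbb P(Y_{t+1}\in\cdot\mid Y_{1:t})-q_t(\cdot\mid C_t,a_t)\big\|,$$
and put $D=\max_\mu D(\mu)$.

**Lemma 2.** *The policy of Algorithm 1 loses at most $2D$, and $|J^*-\mathbb EU_1(C_1,z_1)|\le D$.*

*Proof.* For every permitted action, $U_t\ge\hat r_t+\sum_yq_tU_{t+1}$, with equality for the maximizing action. Since $0\le U_{t+1}\le n$, replacing $\hat r_t$ and $q_t$ by the true conditional quantities costs at most the corresponding terms of $D(\mu)$.

Take expectations and sum over $t$. This gives $J(\mu)\le\mathbb EU_1+D$ for every $\mu$. For the maximizing policy it gives $J(\mu)\ge\mathbb EU_1-D$. ∎

## Appendix B: Proofs

### A. Proof of Theorem 1A

For a record $w$ ending at time $t$, define
$$\phi^w_x=\big(\mathbb P_{\nu_0}(w,X_t=x),\ \mathbb P_{\nu_1}(w,X_t=x)\big).$$
For the empty record, this sequence is ordered and has the frame $(e_1,e_2)$, of area one.

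Extending $w$ by one slot first applies a TP2 matrix determined by $w$. By (A2), it then cuts the sequence into consecutive blocks, one for each report. Parts 2 and 3 of Lemma 1 give, by induction, frames whose areas satisfy $\sum_w\Delta_w^{1/3}\le1$.

Finally,
$$\det\Big(\sum_x\phi^w_x,\sum_{x\in A}\phi^w_x\Big)=p_{\nu_0}(w)p_{\nu_1}(w)\big(\pi^w_{\nu_1}(A)-\pi^w_{\nu_0}(A)\big).$$
Part 1 of Lemma 1 now gives (1). ∎

### B. Proof of Proposition 1

Under the prior $\lambda$, define
$$c_x(w)=\max_A\big|\operatorname{Cov}(\mathbf 1\{X_s>x\},\mathbf 1\{X_t\in A\}\mid w)\big|\le\tfrac14 .$$
Let $m_0$ and $m_1$ be the prior probabilities of $X_s\le x$ and $X_s>x$. If either vanishes, then $c_x=0$. Otherwise the corresponding conditional priors satisfy $\nu_0\le_r\nu_1$, and Bayes' rule gives
$$p_\lambda(w)^2c_x(w)=m_0m_1\,p_{\nu_0}(w)p_{\nu_1}(w)\|\pi^w_{\nu_0}-\pi^w_{\nu_1}\|.$$
Therefore (1) implies
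$$\sum_w\big(p_\lambda(w)^2c_x(w)\big)^{1/3}\le4^{-1/3}. \tag{2}$$
Writing $pc=(p^2c)^{1/3}p^{1/3}c^{2/3}$, we obtain
$$\sum_{w:\,p_\lambda(w)\le\tau}p_\lambda(w)c_x(w)\le\tau^{1/3}/4. \tag{3}$$

Bayes' rule also gives
$$p_\nu(w)\big(\pi^w_\nu(A)-\pi_\lambda^w(A)\big)=p_\lambda(w)\operatorname{Cov}(\psi(X_s),\mathbf 1\{X_t\in A\}\mid w).$$
Substitute $\psi(X_s)=\psi(1)+\sum_x(\psi(x+1)-\psi(x))\mathbf 1\{X_s>x\}$, maximize over $A$, and apply (3) to each $x$. ∎

### C. Proof of Proposition 2 and Theorem 1B

Delete the states of probability zero at each time. Fix $1\le s<t$, and put $\ell_u(x)=\mathbb P(Y_{1:s}=u\mid X_s=x)$.

The joint law of two consecutive states is TP2. Hence the time-reversed chain has TP2 transition matrices, which are stochastically monotone. Two reversed chains started from $X_s=x$ and $X_s=x+1$ can therefore be coupled to remain ordered.

By (A2), their reports are ordered too. The probability that the report sequences differ is at most $\theta(x+1)-\theta(x)$, where $\theta(x)=\mathbb E[\sum_{i\le s}Y_i\mid X_s=x]$. Summing over $x$ gives
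$$\sum_u\sum_x|\ell_u(x+1)-\ell_u(x)|\le2sK. \tag{4}$$

Let $w$ be a possible context on the slots $s+1,\dots,t$. The event $\{C_t=w\}$ is exactly the event that the record $w$ occurs, so $\mathbb P(X_t\in\cdot\mid C_t=w)=\pi^w$. Also $w\notin\mathcal D$, so $p(w)\le\tau$.

Apply Proposition 1 with $\lambda$ the law of $X_s$ and $\psi=\ell_u/p(u)$. Multiply by $p(u)$ and sum over $u$. By (4), contexts starting in slot $s+1$ contribute at most $sK\tau^{1/3}/2$ to the expected error. Whole histories contribute nothing. Summing over $s$ proves Proposition 2.

For Theorem 1B, put $\tau=(\varepsilon/(n^2K))^3$ and let $\mathcal D$ consist of the records with $p(w)\ge\tau$. Each time interval carries at most $1/\tau$ of them. A context is one report followed by a record in $\mathcal D$, so each slot has at most $nK/\tau=n^7K^4/\varepsilon^3$ contexts. ∎

### D. Proof of Theorem 1C

Define $c_x$ as above for the times $-m$ and $0$, under the stationary prior. By the Markov property, $\pi_\infty$ is the conditional expectation of $\mathbb P(X_0\in\cdot\mid X_{-m},W_m)$ given all past reports.

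The indicator of $\{X_{-m}=x\}$ is a difference of two threshold indicators. Convexity of the distance therefore gives
$$\mathbb E\big[\|\pi_\infty-\pi^{W_m}\|\ \big|\ W_m\big]\le2\sum_xc_x(W_m). \tag{5}$$
Inequality (2) implies $\mathbb E[(c_x(W_m)/p(W_m))^{1/3}]\le1$. Thus $c_x(W_m)>m^6p(W_m)$ has probability at most $m^{-2}$. Markov's inequality applied to (5), and the Borel–Cantelli lemma, show that almost surely
$$\|\pi_\infty-\pi^{W_m}\|\le2Sm^8\,p(W_m)\quad\text{for all large }m.$$
By the Shannon–McMillan–Breiman theorem, $p(W_m)=e^{-mH+o(m)}$ almost surely. This proves the rate.

Suppose $0<\eta<H$. Let $G_m$ be the union of the balls of radius $e^{-m(H-\eta)}$ around $\pi^w$, over records of length $m$ with $p(w)\ge e^{-m(H+\eta)}$. There are at most $e^{m(H+\eta)}$ balls, and almost surely $\pi_\infty\in\bigcup_M\bigcap_{m\ge M}G_m$. This set has Hausdorff dimension at most $(H+\eta)/(H-\eta)$. Intersect these sets along a sequence $\eta\to0$.

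If $H=0$, then $Y_0$ is measurable with respect to the arbitrarily remote past. A primitive chain has a trivial tail, so $Y_0$ and $\pi_\infty$ are constant. ∎

### E. Proof of Theorem 2

Include in each record the effects used along it. Let $\lambda$ be uniform, put $\tau=(\varepsilon/(2n^3S))^3$, and let $\mathcal D=\{w:p_\lambda(w)>\tau\}$. This set is closed under prefixes.

Give a context $c$ the belief $b(c)=\pi^c_\lambda$. If $c$ is a whole history, use the true belief instead. Compute $q_t$ and $\hat r_t$ from $b(c)$.

**Accuracy.** Fix a policy and $1\le s<t$, and condition on $Y_{1:s}$. Later effects are then fixed functions of later reports. Moreover $\pi_s=\psi\lambda$ with $\psi\ge0$ and $\sum_x\psi(x)=S$, so $\sum_x|\psi(x+1)-\psi(x)|\le2S$.

By Proposition 1, contexts starting in slot $s+1$ contribute at most $S\tau^{1/3}/2$ to $\mathbb E\|\pi_t-b(C_t)\|$. Thus this expectation is at most $\eta=nS\tau^{1/3}/2$ under every policy. It follows that $D\le n(n+1)\eta\le\varepsilon/2$, and Lemma 2 applies.

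**Running time.** Generate the reachable pairs $(c,z)$ forward in time. For a fixed interval and a fixed sequence of effects, $\mathcal D$ contains at most $1/\tau$ records.

The number of relevant effect sequences is one in case 1, and at most $(1+n|\mathcal E|)^k$ in case 2. In case 3, a record of length $m$ has probability at most $(1-\alpha)^m$. Records in $\mathcal D$ then have length at most $\log(1/\tau)/\alpha$, so there are at most $\tau^{-\log|\mathcal E|/\alpha}$ effect sequences per interval.

A context is one effect and one report followed by a record in $\mathcal D$. Hence there are polynomially many contexts. Each belief requires at most $n$ rational matrix products.

For the bit complexity, round $q_t$ to a probability vector, and $\hat r_t$ to a number, on a common dyadic grid of inverse-polynomial mesh. The values $U_t$ then have polynomial length. Running the construction with $\varepsilon/2$ absorbs the rounding error. ∎

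### F. Proof of Theorem 3

The empirical dictionary is closed under contiguous subrecords and has at most $2/\tau$ records per interval. Each slot therefore has at most $M=2nK/\tau$ contexts, which gives the running time.

At most $n^2/\tau$ nonempty records have probability above $\tau$. By the Chernoff bound, all of them belong to $\mathcal D$ except with probability
$$\delta\le(n^2/\tau)e^{-N\tau/8}\le\varepsilon/(3n).$$
Condition on a dictionary that contains them. Proposition 2 applies with error $\eta=n^2K\tau^{1/3}=\varepsilon/(12n^2)$.

Let $\hat p$ denote frequencies in the second sample. For every context $c$, seen or unseen,
$$p(c)\,\|q_t(\cdot\mid c)-p(\cdot\mid c)\|\le\sum_y|\hat p(c,y)-p(c,y)| .$$
Each term on the right has expectation at most $\sqrt{p(c,y)/N}$. By the Cauchy–Schwarz inequality, the expected sum over $c$ is at most $\zeta=\sqrt{MK/N}\le\varepsilon/(18n^2)$.

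Similarly, $p(c)\,|\hat v_t(c)-\mathbb E[R_t\mid C_t=c]|$ is at most the sum of the empirical errors for the means of $R_t\mathbf 1\{C_t=c\}$ and $\mathbf 1\{C_t=c\}$. Its expected sum over $c$ is at most $2\zeta$.

Since the model is passive, these errors bound $D(\mu)$ for all policies simultaneously. Hence
$$\mathbb ED\le n(n+1)\eta+n(n+2)\zeta\le\varepsilon/3.$$
By Lemma 2, the expected loss is at most $2\varepsilon/3+n\delta\le\varepsilon$.

Coupling the true and fitted processes one report at a time bounds their expected distance by $n(\eta+\zeta)+\delta\le\varepsilon$. ∎

### G. Proof of Theorem 4

**A hard game.** Consider a layered graph of polynomial size with three kinds of layers:

- A *draw* reveals a new fair bit $b_i$, where $i\le m$.
- A *move* follows an edge selected by a bit of the player's choice.
- A *read* follows an edge selected by an earlier bit $b_i$, with $i$ fixed for that layer.

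It is PSPACE-hard to distinguish games in which the player can always reach an accepting node from games with acceptance probability at most $1/4$.

This follows from the public-coin protocol of Shamir [22], in the form given by Shen [23]. That protocol decides quantified Boolean formulas with perfect completeness. Its soundness error is at most the number of rounds times the message degree, divided by the field size. Take a CNF formula in which each variable occurs at most three times, so that all messages have degree at most three. Use a field of characteristic two and sufficiently large polynomial size. The verifier stores a constant number of field elements and rereads earlier coins in a fixed order. Its configurations form the required graph.

**From the game to a placement rule.** Give each layer a block of eight slots, and add a final block. A draw block allows no ads. A move or read block allows exactly the two ad patterns
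$$+:\ 10010110,\qquad-:\ 01101001 .$$
The rule follows the graph, treating $+$ as the bit 1 and $-$ as the bit 0. In the final block it always allows $-$, and it allows $+$ only after acceptance. The scheduler can thus misreport a bit in a read block. The rewards will penalize this.

The hidden state in slot $t$ is $(j,\xi)$, where $j=n+1-t$ and $\xi\in\{0,\dots,F-1\}$. States are ordered lexicographically. Below them is an absorbing state of value zero, entered from $j=1$. The coordinate $\xi$ can change only in draw blocks. Put
$$v(j,\xi)=\frac{10Fj^2+10j\xi+\omega_j(\xi)}{Z},\qquad Z=30F(n+1)^2,$$
where $|\omega_j|\le1$. Then $v$ is increasing and lies in $[0,1]$. The function $\omega_j$ is zero except in the first slots of read blocks and of the final block. In the final block it is a constant $\beta$.

The two patterns give equal sums for every quadratic in $j$. So in a read block, the conditional advantage of $+$ over $-$ is $\gamma/Z$, where $\gamma$ is the conditional mean of $\omega_j(\xi)$ given the reports so far. We will arrange that $\gamma>0$ exactly when the bit being read is 1. Then
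$$Z\,\big(J(\mu)-J_1\big)=\beta\,\mathbb P(\text{final }+)-\sum_{\text{reads}}\mathbb E\big[|\gamma|\,\mathbf 1\{\text{misreport}\}\big], \tag{6}$$
where $J_1$ is the revenue of always choosing $-$, plus $\sum_{\text{reads}}\mathbb E[\gamma^+]/Z$.

**Part A.** Let $\xi$ be static and uniform on $\{0,\dots,m\}$, so $F=m+1$. The transition is a nondecreasing deterministic map, and hence is TP2. Also
$$Z(v-Pv)(j,\xi)=10F(2j-1)+10\xi+\omega_j(\xi)-\omega_{j-1}(\xi),$$
with $\omega_0=0$, which is positive and increasing.

Put $\delta=10^{-4}n^{-2}$ and $g_j=g_0(1+\delta)^j$, where $g_0$ is rational and within $\delta$ of $\log2$. The Poisson mean is $g_j$, except in the first slot of the block that draws bit $i$. There it is $g_j(1+\delta\mathbf 1\{\xi\ge i\})$. These means are nondecreasing in the state and lie in $[0.69,0.70]$.

Let $N_i$ be the count in that slot, and put $b_i=\mathbf 1\{N_i\ge1\}$. From that slot onward, the posterior $\pi$ of $\xi$ satisfies
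$$\pi(i)/\pi(i-1)=\Lambda_i:=(1+\delta)^{N_i}e^{-\delta g_j}.$$
To read bit $i$, use $\omega=\mathbf 1\{\xi=i\}-\mathbf 1\{\xi=i-1\}$. Then $\gamma=\pi(i-1)(\Lambda_i-1)$ has the required sign, and $|\Lambda_i-1|\ge\delta/4$.

The report laws given $\xi=i$ and $\xi=i-1$ differ only in that one slot. Hence $\mathbb E\gamma^+=(e^{-g_j}-e^{-g_j(1+\delta)})/F$, and $J_1$ is efficiently computable to the accuracy needed.

By Markov's inequality, $\sum_iN_i\le100m$ with probability at least $0.99$. On this event $\sum_i|\log\Lambda_i|\le101m\delta<\log2$, so every posterior mass is at least $1/(2F)$. Each misreport then costs at least $\beta:=\delta/(8F)$ in (6).

The law of the reports is within $3n^2\delta<0.01$ of independent Poisson$(\log2)$ counts, under which the bits are fair and independent. Consequently, on a yes-instance, $J^*=J_1+\beta/Z$. On a no-instance,
$$J^*\le J_1+(0.25+0.01+0.01)\beta/Z.$$
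The gap is inverse-polynomial.

**Part B.** Let $\xi$ be the lexicographic rank of $(c,I,d)$. Here $c$ counts the ones drawn so far, $I$ is a static uniform index in $\{1,\dots,m\}$, and $d$ is a stored bit, initially zero. Each slot uses only values of $c$ up to the number of draws made so far.

Drawing $b_i$ adds $b_i$ to $c$, and sets $d=b_i$ if $I=i$. For either value of $b_i$ this map is nondecreasing. The chain is a mixture of such maps, so it is stochastically monotone.

The report is $(j,c)$. It satisfies (A2), reveals the bits, and is independent of $I$. To read bit $i$, use $\omega=\mathbf 1\{I=i\}(2d-1)$. Then $\gamma=(2b_i-1)/m$ and $\mathbb E\gamma^+=1/(2m)$. With $\beta=1/m$, equation (6) gives a gap of at least $3\beta/(4Z)$.

**Part C.** We adapt the parity embedding of [15] to monotone dynamics. Keep the slot index and the reported count $c$ as the leading coordinates. Add a hidden coordinate $k\in\{0,\dots,2m+1\}$, which starts at $0$ or $2m+1$ with equal probability.

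Fix a secret set of indices. When $i$ is in the set and $b_i=1$, replace $k$ by $\min(k+1,m)$ if $k\le m$, and by $\max(k-1,m+1)$ otherwise. This map is nondecreasing.

After the last draw, replace $k$ by a reported bit $e$. Let $e=1$ with probability $\varphi(k)/(2m+2)$, where $\varphi(k)=k+(k\bmod2)$ for $k\le m$, and $\varphi(k)=k$ otherwise. Since $\varphi$ is nondecreasing, the chain is stochastically monotone. If $\chi(b)\in\{0,1\}$ is the secret parity, then
$$\mathbb P(e=1\mid b)=\frac{2m+1+\chi(b)}{4m+4}.$$

Given a parity example $(b,\ell)$ with noise rate $1/4$, set $e=1$ with probability $(2m+\tfrac12+2\ell)/(4m+4)$. This produces an exact sample of the reports.

A model within total variation $\varepsilon$ predicts $\mathbb P(e=1\mid b)$ with mean error at most $2\varepsilon$. Thresholding its prediction computes $\chi$ on all but a fraction $16(m+1)\varepsilon$ of inputs. Choose $\varepsilon$ so that this fraction is at most $1/10$. Comparing the predictions at a random $b$ and at $b$ with bit $i$ flipped, and taking a majority over repetitions, determines whether $i$ is in the secret set. ∎

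## References

[1] V. Krishnamurthy, A. Aprem, and S. Bhatt, "Opportunistic advertisement scheduling in live social media: A multiple stopping time POMDP approach," arXiv:1611.00291, 2016.

[2] T. Nakai, "The problem of optimal stopping in a partially observable Markov chain," *J. Optim. Theory Appl.*, vol. 45, 1985.

[3] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Oper. Res.*, vol. 35, 1987.

[4] V. Krishnamurthy, *Partially Observed Markov Decision Processes*. Cambridge University Press, 2016.

[5] W. Blaschke, *Vorlesungen über Differentialgeometrie II: Affine Differentialgeometrie*. Springer, 1923.

[6] I. Bárány, "The limit shape of convex lattice polygons," *Discrete Comput. Geom.*, vol. 13, 1995.

[7] C. Lusena, J. Goldsmith, and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes," *J. Artif. Intell. Res.*, vol. 14, 2001.

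[8] D. A. Goldberg and Y. Chen, "Polynomial time algorithm for optimal stopping with fixed accuracy," arXiv:1807.02227.

[9] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[10] N. Golowich, A. Moitra, and D. Rohatgi, "Planning and learning in partially observable systems via filter stability," in *Proc. STOC*, 2023.

[11] D. Hsu, W. S. Lee, and N. Rong, "What makes some POMDP problems easy to approximate?" in *Proc. NIPS*, 2007.

[12] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conf. Information Theory*, 1957.

[13] B. Bárány, M. Pollicott, and K. Simon, "Stationary measures for projective transformations: The Blackwell and Furstenberg measures," *J. Stat. Phys.*, vol. 148, 2012.

[14] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, 1975.

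[15] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," in *Proc. STOC*, 2005.

[16] D. Hsu, S. M. Kakade, and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.*, vol. 78, 2012.

[17] A. Liu and A. Moitra, "Model stealing for any low-rank language model," arXiv:2411.07536, 2024.

[18] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[19] J. Rissanen, "A universal data compression system," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[20] D. Ron, Y. Singer, and N. Tishby, "The power of amnesia: Learning probabilistic automata with variable memory length," *Mach. Learn.*, vol. 25, 1996.

[21] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Mach. Learn. Res.*, vol. 23, 2022.

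[22] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[23] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, vol. 39, 1992.
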